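\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Fairness Horizon of Information Spread\\ on Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information campaign on a social network is often asked to reach the same proportion of every community by a deadline. Mesner, Levina and Zhu proposed to choose its seeds from a fitted block model, without using the network itself. We determine how much fairer any other method can be. We consider independent cascades with a constant transmission probability on a stochastic block model with $n$ nodes, a fixed number of communities of linear size, and all edge probabilities of order $d/n$, where $d\to\infty$ and $d=o(n)$. Unless all communities have the same expected degree to leading order, the model has a finite, explicit \emph{fairness horizon} $\tau^*$. Fix a deadline $t$ and take $M\to\infty$ seeds with $Md^t=o(n)$. A method that sees the network and its community labels can obtain asymptotically equal coverage, while reaching many more than $M$ nodes, if and only if
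\[
t\le \tau^*+\lim_{n\to\infty}\frac{\log(n/M)}{d_{\min}},
\]
where $d_{\min}$ is the smallest expected degree. Without the network, the condition is $t\le\tau^*$. More generally, we find every community composition that can be attained. We also prove a ceiling that holds, with high probability, for all seed sets and deadlines at once: a cascade from $M$ seeds with nearly equal coverage reaches either $O(Md^{\lfloor\tau^*\rfloor}\log(en/M))$ nodes or almost the entire network. When $d$ is of order $\log(n/M)$, an explicit rule attains this order at every fixed deadline strictly between the two thresholds.
\end{abstract}

\section{Introduction}

When a message travels by word of mouth, its sender chooses only the first recipients. The network chooses everyone else, and it tends to favor well connected communities. Influence maximization (IM) asks which first recipients, or \emph{seeds}, produce the largest cascade \citep{kempe2003}. Fair IM also asks that the cascade be shared evenly, which matters when the message concerns health care or employment.

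\citet{mesner2023} approach fair IM through a network model. They fit a block model, approximate the coverage after $t$ steps by a linear function of the seeds, and maximize total coverage plus an entropy term that rewards equal coverage of the communities. Their algorithm needs only the model parameters. This raises two questions. When the algorithm fails to equalize coverage, could a method that inspects every edge succeed? If so, how many people could that method reach?

Known lower bounds for fair IM mostly concern constructed networks or a single step of spread. \citet{tsang2019} show that the price of group fairness can be unbounded, and \citet{becker2023} construct instances in which equal coverage costs a factor of order $n$. \citet{ali2019} introduce deadlines into fair IM and show, through examples and experiments, that a tight deadline can widen disparities. The closest lower bound for block models that we know is due to \citet{du2026}. For additive one-step spillovers between two equal blocks, they find a sharp floor on the difference of expected outcomes, when the seeds are independent of the graph and the two seeding rates must be close. They also give a computable bound for a given graph, and observe in experiments that seeds chosen from the graph can go below the floor.

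For total coverage alone, network data often have little value. \citet{akbarpour2025} show, for a broad class of random networks, that either a few additional random seeds outperform optimal seeding or optimal seeding itself spreads little. \citet{sadler2025} selects seeds from coarse categories in a fitted random graph model. The composition of a cascade from a \emph{fixed} source is also well understood. In a supercritical multitype branching process it converges, on survival, to a Perron vector \citep{kesten1966}, and \citet{burova2026} determine it in a temporal block model. These results do not cover a planner who searches the network for seeds whose cascades are atypical.

\subsection{Our Contribution}

We study multistep cascades from seeds that may depend on the network. Throughout, the model is a stochastic block model with fixed positive affinities, degrees of order $d$ with $1\ll d\ll n$, and a constant transmission probability. Suppose that the communities do not all have the same expected degree to leading order. We define a finite number $\tau^*$ from the model parameters, put $T=\lfloor\tau^*\rfloor$, and prove the following for a budget of $M=o(n)$ seeds.

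\begin{enumerate}
\item \emph{A ceiling on fair coverage} (Theorem~\ref{thm:ceiling}). With high probability, every nearly fair cascade that misses a fixed fraction of the network reaches $O(Md^T\log(n/M))$ nodes. The bound does not grow with the deadline. It holds even for a planner who knows which transmissions will succeed.

\item \emph{No improvement on dense networks} (Theorem~\ref{thm:dense}). If $d\gg\log(n/M)$, then with high probability no seed set is nearly fair after time $T$ until its cascade has reached almost everyone. For fixed $t$ with $Md^t=o(n)$, the approximation of \citet{mesner2023} is accurate for all seed sets simultaneously, so inspecting the network gains nothing to first order.

\item \emph{An exact threshold} (Theorem~\ref{thm:main}). Let $t$ be fixed, $M\to\infty$, $Md^t=o(n)$, and $\log(n/M)/d_{\min}\to\sigma$. We determine all compositions attainable by cascades much larger than their seed sets. Equal coverage is attainable exactly when $t\le\tau^*+\sigma$.

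\item \emph{A matching construction} (Theorem~\ref{thm:tight}). In the same setting, if $\sigma$ is finite and $\tau^*<t<\tau^*+\sigma$, an explicit rule is asymptotically fair and meets the ceiling up to a constant factor. Under two further conditions this also holds for $\sigma=\infty$.
\end{enumerate}

The proofs use three ideas from elsewhere: the threshold representation of an epidemic \citep{sellke1983}, Poisson estimates for degree profiles in block models \citep{abbe2015}, and the fact that neighborhoods in a sparse random graph can stay thin for many steps, which governs its diameter \citep{fernholz2007,riordan2010}. The main work is to show that no choice of overlapping or atypical neighborhoods does better than our construction.

\section{Background and notation}

There are $n$ nodes and a fixed number $K\ge2$ of communities. Node $i$ has label $c_i$, and community $k$ has $n_k$ nodes, where $n_k/n\to\pi_k>0$. We treat the labels as fixed and known. Let $\Delta$ be the probability simplex in $\R^K$. For vectors, $|\cdot|$ and $\dist$ refer to the $\ell_1$ norm, and a factor $1+o(1)$ applies to each coordinate. We write $a\ll b$ for $a=o(b)$, and $a\asymp b$ when $a=O(b)$ and $b=O(a)$. Constants never depend on $n$ or on the seed set. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

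\subsection{Entropy and composition}

For a nonempty seed set $S$, let $S^{(t)}$ be the set of nodes activated by time $t$, with $S^{(0)}=S$. Let $y_t=(y_{t,1},\dots,y_{t,K})$ count its members by community. We call $y_t/|y_t|$ the \emph{composition} of the cascade. Following \citet{mesner2023}, put
\[
m^{(t)}=\frac{|y_t|}{n},\qquad q_k=\frac{y_{t,k}}{n_k},\qquad
H^{(t)}=-\sum_k\frac{q_k}{|q|}\log_K\frac{q_k}{|q|}.
\]
Their objective is $m^{(t)}+\lambda H^{(t)}$ with $\lambda>0$. The entropy is at most $1$, and $H^{(t)}\to1$ if and only if the composition tends to $\pi$.

\subsection{Network Model}

The network $A$ follows a stochastic block model (SBM). Distinct nodes $i,j$ are joined independently with probability $P_{c_ic_j}$, where
\[
P=\frac dn\,W,\qquad d\to\infty,\qquad d=o(n),
\]
and $W$ is a fixed symmetric matrix with positive entries. Define
\[
B=\diag(\pi)W,\qquad \delta_\ell=\sum_kB_{k\ell},\qquad \delta=\min_\ell\delta_\ell .
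\]
A node of community $\ell$ has $(1+o(1))dB_{k\ell}$ expected neighbors in community $k$. Thus $d_{\min}=(1+o(1))\delta d$. We call the model \emph{unbalanced} if the $\delta_\ell$ are not all equal.

\subsection{Information Transmission Model}

We use the independent cascade model with a fixed transmission probability $\beta\in(0,1]$, in its live-edge form. Each edge of $A$ is \emph{live} independently with probability $\beta$, and $S^{(t)}$ consists of the nodes joined to $S$ by a path of at most $t$ live edges.

For a budget $1\le M=o(n)$, write
\[
L=\log(n/M).
\]
A \emph{seeding rule} chooses exactly $M$ seeds, possibly at random, using $A$, the labels and the parameters. It does not see which edges are live. We place no limit on its running time.

\section{The Fairness Horizon}

\subsection{Defining the horizon}

Suppose first that the seeds are independent of $A$, that $t\ge1$ is fixed, and that $Md^t=o(n)$. Given the past, the number of new activations in community $k$ is binomial with mean $(1+o(1))\beta d(Bx)_k\to\infty$, where $x$ counts the previous generation. Chebyshev's inequality gives, w.h.p.,
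\begin{equation}\label{eq:blind}
y_t=(1+o(1))(\beta dB)^ty_0 .
\end{equation}
To first order, this is the approximation of \citet{mesner2023}. The limiting compositions of such cascades lie in the cone $B^t\R_+^K$.

To describe seeds that depend on $A$, we interpolate between these cones. For $z\in\R_+^K$, let
\[
I_\ell(z)=\sum_k\Big(z_k\log\frac{z_k}{B_{k\ell}}-z_k+B_{k\ell}\Big),\qquad 0\log0=0 .
\]
This Poisson rate function measures how rarely a node of community $\ell$ has about $dz_k$ neighbors in each community $k$. It is continuous and nonnegative, has bounded sublevel sets, and vanishes only at the column $B_{\cdot\ell}$. Also $I_\ell(0)=\delta_\ell$. For $u\in\Delta$, differentiating in $\rho$ gives
\[
J_\ell(u):=\min_{\rho>0}I_\ell(\rho u)
=\delta_\ell-\prod_k\Big(\frac{B_{k\ell}}{u_k}\Big)^{u_k}
=\delta_\ell\Big(1-e^{-\mathrm{KL}(u\,\|\,B_{\cdot\ell}/\delta_\ell)}\Big),
\]
where $\mathrm{KL}$ is the Kullback--Leibler divergence. Put $J=\min_\ell J_\ell$, and let $\cK(b)$ be the convex cone generated by $\{u\in\Delta:J(u)\le b\}$. Then $\cK(0)=B\R_+^K$ and $\cK(\delta)=\R_+^K$. We may therefore define
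\[
\cC_{r+1-b/\delta}=B^r\cK(b)\qquad(r=0,1,2,\dots,\quad 0\le b\le\delta),
\]
and $\cC_\tau=\R_+^K$ for $-\infty\le\tau<0$. At integers, $\cC_r=B^r\R_+^K$. The \emph{fairness horizon} and its integer part are
\[
\tau^*=\sup\{\tau:\pi\in\cC_\tau\},\qquad T=\lfloor\tau^*\rfloor .
\]

\begin{prop}\label{prop:cones}
The cones $\cC_\tau$ are closed, convex and nonincreasing in $\tau$. The set $\cC_\tau\cap\Delta$ is continuous in $\tau$ in the Hausdorff metric. In particular, $\pi\in\cC_\tau$ if and only if $\tau\le\tau^*$. The horizon is finite if and only if the model is unbalanced.
\end{prop}

\begin{proof}
The sets $\{J\le b\}$ are nonempty, compact and nondecreasing in $b$. They are continuous from the right by compactness. They are continuous from the left at $b>0$, because $J_\ell$ strictly decreases along any segment toward $B_{\cdot\ell}/\delta_\ell$. Taking convex hulls and applying $u\mapsto Bu/|Bu|$ preserve compactness and Hausdorff continuity. This proves all but the last claim.

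By the Perron--Frobenius theorem, $\bigcap_r(\cC_r\cap\Delta)$ consists of the unique eigenvector of $B$ in $\Delta$. Since $W$ is symmetric, $(B\pi)_k=\delta_k\pi_k$. Hence that eigenvector is $\pi$ exactly when the $\delta_k$ are equal.
\end{proof}

\subsection{Spread from all seed sets at once}

Let $\Lambda(s)=s\log(en/s)$. This function increases on $[1,n]$, where it satisfies $\Lambda(s)\ge\max\{s,\log n\}$ and $\binom ns\le e^{\Lambda(s)}$. We abbreviate $\Lambda=\Lambda(|S|)$. Define
\[
F_k(y)=n_k\Big(1-\prod_\ell(1-\beta P_{k\ell})^{y_\ell}\Big).
\]

\begin{lem}\label{lem:uniform}
There is an absolute constant $C_0$ such that w.h.p., for all nonempty $S$, all $r\ge0$ and all $k$,
\[
|y_{r+1,k}-F_k(y_r)|\le C_0\Big(\sqrt{F_k(y_r)\Lambda}+\Lambda\Big).
\]
\end{lem}

\begin{proof}
Fix $S$. Give the nodes independent uniform thresholds $U_i\in[0,1]$, and consider the increasing process
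\[
S^{(r+1)}=S\cup\{i:U_i\le F_{c_i}(y_r)/n_{c_i}\}.
\]
Given its history, the inactive nodes behave independently. One in community $k$ stays inactive with probability $\prod_\ell(1-\beta P_{k\ell})^{y_{r,\ell}-y_{r-1,\ell}}$, where $y_{-1}=0$. These are also the transition probabilities of the cascade when $A$ is random. We may therefore use this process to bound the probability that the inequality fails for $S$.

Let $N_k(x)$ count the nodes of community $k$ with $U_i\le x/n_k$. It is binomial with mean $x$, so Bernstein's inequality gives
\[
\P\big(|N_k(x)-x|>\sqrt{10x\Lambda}+5\Lambda\big)\le2e^{-5\Lambda}.
\]
Apply this to all $k$ and all integers $x\in[0,n_k]$. Monotonicity extends the deviation bound to real $x$, with larger constants. Since $|y_{r+1,k}-N_k(F_k(y_r))|\le|S|\le\Lambda$, the inequality fails for $S$ with probability at most $2(n+K)e^{-5\Lambda}$. Summing over $S$ gives at most $2(n+K)\sum_{s=1}^ne^{-4\Lambda(s)}=O(n^{-2})$.
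\end{proof}

We record three consequences. Because $W$ is positive and $d=o(n)$, uniformly over nonzero $y\ge0$,
\begin{equation}\label{eq:F}
-\log\Big(1-\frac{F_k(y)}{n_k}\Big)=(1+o(1))\frac{\beta d}{n}(Wy)_k,
\qquad F_k(y)\asymp\min\{n,d|y|\}.
\end{equation}
In particular, the coordinates of $F(y)$ all have the same order. On the event of Lemma~\ref{lem:uniform}, along any sequence of seed sets and times, it follows that
\begin{align}
|y_{r+1}|&=O(d|y_r|+\Lambda),\label{eq:upper}\\
y_{r+1}&=(1+o(1))F(y_r)&&\text{if }|y_{r+1}|\gg\Lambda\text{ or }\min\{n,d|y_r|\}\gg\Lambda,\label{eq:nonlin}\\
y_{r+1}&=(1+o(1))\beta dBy_r&&\text{if }\Lambda\ll|y_{r+1}|\ll n\text{ or }\Lambda\ll d|y_r|\ll n.\label{eq:lin}
\end{align}

\subsection{A ceiling on fair coverage}

A planner can influence a cascade while it has $O(\Lambda)$ nodes. After that it follows the model. The next theorem comes from running the model backward from a fair outcome.

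\begin{thm}\label{thm:ceiling}
Suppose the model is unbalanced, and fix $\eta\in(0,1)$. There are $\varepsilon,C>0$ such that w.h.p. the following holds for every nonempty $S$ and every $t\ge0$. If $H^{(t)}\ge1-\varepsilon$, then
\[
|S^{(t)}|\le C\,d^T\,|S|\log\frac{en}{|S|}\qquad\text{or}\qquad|S^{(t)}|>(1-\eta)n .
\]
\end{thm}

\begin{proof}
Suppose no such constants exist. Then, along a subsequence of $n$, there are outcomes in the event of Lemma~\ref{lem:uniform}, seed sets and times with
\[
H^{(t)}\to1,\qquad d^T\Lambda\ll|y_t|\le(1-\eta)n .
\]
We have $t\ge1$, since $|y_0|\le\Lambda$. Put $m=|y_t|/n$. The entropy condition and \eqref{eq:nonlin} give $F_k(y_{t-1})/n_k=(1+o(1))m$ for each $k$. As $m\le1-\eta$, equation \eqref{eq:F} yields
\[
\beta dBy_{t-1}=(1+o(1))\,n\log\Big(\frac1{1-m}\Big)\,\pi .
\]
Thus the direction of $By_{t-1}$ tends to $\pi$, and $|y_{t-1}|\asymp|y_t|/d$.

Now let $1\le i\le T$, and suppose that $|y_{t-i}|\asymp|y_t|/d^i$. Then $\Lambda\ll|y_{t-i}|\ll n$. Hence $t-i\ge1$, and \eqref{eq:lin} gives $y_{t-i}=(1+o(1))\beta dBy_{t-i-1}$. In particular $|y_{t-i-1}|\asymp|y_t|/d^{i+1}$.

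By induction, the direction of $B^{T+1}y_{t-T-1}$ tends to $\pi$. The cone $\cC_{T+1}$ is closed, so it contains $\pi$. This contradicts $T+1>\tau^*$.
\end{proof}

The theorem holds simultaneously for all $S$, so it also covers seeds chosen after the live edges are revealed.

\subsection{Dense networks}

The next result applies to every budget $M=o(n)$ when $d\gg\log n$. This includes edge probabilities of order $n^{-\alpha}$ with $0<\alpha<1$, the scale at which \citet{mesner2023} state their error bounds.

\begin{thm}\label{thm:dense}
Suppose $d\gg L$.
\begin{enumerate}
\item[(a)] If $t\ge1$ is fixed and $Md^t=o(n)$, then w.h.p. \eqref{eq:blind} holds uniformly over all seed sets of size $M$.
\item[(b)] If the model is unbalanced, then for each $\eta\in(0,1)$ there is $\varepsilon>0$ such that w.h.p., for every seed set of size $M$ and every $t>T$, either $H^{(t)}<1-\varepsilon$ or $m^{(t)}>1-\eta$.
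\end{enumerate}
\end{thm}

\begin{proof}
Here $\Lambda=M(L+1)\ll\min\{n,Md\}$. Part (a) follows by applying \eqref{eq:lin} $t$ times.

For (b), suppose $t>T$ and $|y_t|\le(1-\eta)n$. For $r\le T$, equation \eqref{eq:nonlin} gives $|F(y_r)|=(1+o(1))|y_{r+1}|\le(1-\eta/2)n$. Some $k$ therefore has $F_k(y_r)/n_k\le1-\eta/2$. By \eqref{eq:F}, $d|y_r|=O(n)$, and so $|y_{r+1}|\asymp d|y_r|$. It follows that $|y_t|\ge|y_{T+1}|\asymp Md^{T+1}\gg d^T\Lambda$. Now apply Theorem~\ref{thm:ceiling}.
\end{proof}

Under the assumptions of (a), two seed sets with the same community counts have asymptotically the same coverage and entropy. Optimizing over those counts, as \citet{mesner2023} do for the SBM, loses nothing to first order.

\section{The Threshold on Sparse Networks}

In this section $t\ge1$ is fixed, and we assume
\begin{equation}\label{eq:regime}
M\to\infty,\qquad Md^t=o(n),\qquad \frac{L}{\delta d}\to\sigma\in[0,\infty].
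\end{equation}
The middle condition is automatic when $\sigma>0$. Call $w\in\Delta$ \emph{attainable} if some sequence of seeding rules gives
\[
|y_t|/M\to\infty\qquad\text{and}\qquad y_t/|y_t|\to w\qquad\text{in probability}.
\]
The first requirement excludes solutions, such as seeding isolated nodes, in which the information hardly spreads.

\begin{thm}\label{thm:main}
Assume \eqref{eq:regime}. A composition $w\in\Delta$ is attainable if and only if $w\in\cC_{t-\sigma}$. In particular, equal coverage is attainable if and only if
\[
t\le\tau^*+\sigma .
\]
If $t>\tau^*+\sigma$, there are $\varepsilon,C>0$ such that, under every seeding rule, w.h.p. either $H^{(t)}<1-\varepsilon$ or $|S^{(t)}|\le CM$.
\end{thm}

By \eqref{eq:blind}, rules that ignore $A$ attain exactly $\cC_t\cap\Delta$. Observing the network therefore has the same effect on the available compositions as shortening the cascade by $\sigma$ steps.

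The reason is as follows. A local pattern of probability $e^{-ad}$ occurs at about $ne^{-ad}$ nodes, which is enough for $M$ seeds when $a<\sigma\delta$. The planner thus has an allowance of $\sigma\delta$ to spend on rarity. A node of very small degree costs $\delta$ and stalls the cascade for one step. After $\lfloor\sigma\rfloor$ such nodes, the rest of the allowance buys one node with an unusual mix of neighbors. We first prove that nothing does better, and then carry out the construction.

\subsection{Local structure of the network}

Let $D(v)\in\R_+^K$ count the neighbors of $v$ in $A$ by community. The \emph{cost} of $v$ is $I_{c_v}(D(v)/d)$. The cost of a set of nodes is the sum of their costs.

\begin{lem}\label{lem:cost}
Fix $h\ge1$ and $a>0$. The expected number of connected sets in $A$ with at most $h$ nodes and cost at least $a$ is at most $ne^{-ad+o(d)}$.
\end{lem}

\begin{proof}
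Counting spanning trees shows that the expected number of connected sets of at most $h$ nodes is $O(nd^{h-1})$. Fix such a set $U$ and condition on the edges inside it. For $v\in U$, let $D'(v)$ count only the neighbors outside $U$. The coordinates $D'_k(v)$ are independent binomials with means $(1+o(1))dB_{kc_v}$, and $|D(v)-D'(v)|\le h$.

For a large constant $R$, the probability that some coordinate exceeds $Rd$ is $O(e^{-ad})$. There remain $d^{O(1)}$ possible values of $(D'(v))_{v\in U}$. By Chernoff's bound, a binomial with mean $\mu$ equals $x$ with probability at most $\exp\{-x\log(x/\mu)+x-\mu\}$. By uniform continuity, each remaining value that gives $U$ cost at least $a$ has probability at most $e^{-ad+o(d)}$. Summing proves the claim.
\end{proof}

The second fact is the usual sparsity of small sets.

\begin{lem}\label{lem:sparse}
If $\sigma>0$, then w.h.p. every set $U$ with $|U|\le Me^{L/2}$ spans at most $(1+o(1))|U|$ edges of $A$, uniformly in $U$.
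\end{lem}

\begin{proof}
Fix $\zeta>0$. For $s\le Me^{L/2}=ne^{-L/2}$, the expected number of $s$-sets spanning at least $(1+\zeta)s$ edges is at most
\[
(en/s)^s\,\big(O(ds/n)\big)^{(1+\zeta)s}\le\big(O(d^{1+\zeta}e^{-\zeta L/2})\big)^s .
\]
Since $d=O(L)$, the sum over $s\ge1$ tends to zero. Now let $\zeta\to0$ slowly.
\end{proof}

We will apply Lemma~\ref{lem:sparse} only to sets of size at most $ML^{O(1)}$, which are within its range.

\subsection{The lower bound}

\begin{prop}\label{prop:lower}
Assume \eqref{eq:regime} with $0<\sigma<t$. For each $\varepsilon>0$ there is $C$ such that w.h.p. $A$ has the following property. For every $S$ of size $M$,
\begin{equation}\label{eq:dist}
\dist(y_t,\cC_{t-\sigma})\le\varepsilon|y_t|+CM
\end{equation}
with probability at least $1-\exp(-\Omega(d^{1/3}))$ over the live edges.
\end{prop}

\begin{proof}
Put $j=\lfloor\sigma\rfloor$ and $b=(\sigma-j)\delta$. Then $j\le t-1$, $0\le b<\delta$ and $\cC_{t-\sigma}=B^{t-j-1}\cK(b)$. Let $\xi>0$ be a small constant, to be fixed in Step~4, with
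\[
b':=b+(j+2)\xi<\delta-\xi .
\]
Choose $\gamma>0$ so that $I_\ell(z)\ge\delta-\xi$ for all $\ell$ whenever $|z|\le\gamma$. Call a node \emph{thin} if its degree is at most $\gamma d$, and \emph{thick} otherwise. Call it \emph{typical} if its cost is at most $\xi$. A thin node costs at least $\delta-\xi$, so every typical node is thick. Distances below are measured in $A$.

\medskip\noindent\emph{Step 1: removing very rare neighborhoods.}
Set
\[
a=\sigma\delta+2\xi=j(\delta-\xi)+b',\qquad Q=\lceil a/\xi\rceil,\qquad h=Qt+1 .
\]
Let $E$ be the union of all connected sets with at most $h$ nodes and cost at least $a$. Since $n=Me^{\sigma\delta d+o(d)}$, Lemma~\ref{lem:cost} and Markov's inequality give $|E|\le Me^{-\xi d}$ w.h.p.

Apply \eqref{eq:upper} with $\beta=1$ and $r=0$. It shows that w.h.p. every nonempty set of at most $s$ nodes has $O(ds+\Lambda(s))$ nodes within distance one. This is $O(ds)$ when $s\ge Me^{-\xi d}$. Iterating, at most $d^{O(1)}Me^{-\xi d}=o(M)$ nodes lie within distance $2t$ of $E$.

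Fix a network with this property and that of Lemma~\ref{lem:sparse}. Delete from $S$ the seeds within distance $t$ of $E$. This changes $y_t$ by $o(M)$, so it suffices to treat the remaining seeds, and we may assume that some remain. Now every $v\in S^{(t)}$ lies outside $E$. Consequently:
\begin{enumerate}
\item[(i)] every path of at most $t$ nodes that contains $v$ costs less than $a$, and in particular $v$ has degree $O(d)$;
\item[(ii)] fewer than $Q$ atypical nodes lie within distance $t$ of $v$.
\end{enumerate}
For (ii), joining $v$ to $Q$ such nodes would give a connected set of at most $h$ nodes with cost at least $a$. By (i), $|S^{(t)}|=O(Md^t)$ for every choice of live edges.

\medskip\noindent\emph{Step 2: one generation of spread.}
Let $X_r$ be the set of nodes first activated at time $r$, let $x_r$ be its count vector, and let $Z_r$ be its set of thick nodes. We claim that, with the probability stated in the proposition, for all $0\le r<t$,
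\begin{equation}\label{eq:gen}
|Z_{r+1}|\ge\frac{\beta\gamma d}{2}|Z_r|,\qquad
x_{r+1}=\beta\sum_{v\in X_r}D(v)+o(d|X_r|).
\end{equation}
Condition on the history to time $r$, and assume the claim for earlier times. Then $S^{(r)}$ has at most $2|Z_r|$ thick nodes. Let $U$ be either $Z_r$ or $X_r$. If $U$ is empty, the corresponding part of \eqref{eq:gen} is trivial. Otherwise, consider the ordered pairs $(v,v')$ of adjacent nodes with $v\in U$.

By (ii), at most $Q|U|$ pairs have $v'$ atypical. If $v'$ is typical and lies in $S^{(r)}$, then the edge $vv'$ lies inside the union of $U$ and the thick nodes of $S^{(r)}$. This union has at most $3|U|$ nodes, so by Lemma~\ref{lem:sparse} there are $O(|U|)$ such pairs.

The other pairs end in typical inactive nodes. Let $N$ be the set of these endpoints, so that $|N|=O(d|U|)$. By Lemma~\ref{lem:sparse}, the number of these pairs is at most
\[
(1+o(1))(|U|+|N|)=|N|+o(d|U|).
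\]
Hence all but $o(d|U|)$ of the original pairs end in a typical inactive node with exactly one neighbor in $U$.

The inactive nodes are activated independently. One with $i$ neighbors in $X_r$ is activated with probability $1-(1-\beta)^i$. Taking $U=Z_r$, we find at least $(\gamma-o(1))d|Z_r|$ thick nodes, each activated with probability at least $\beta$. Taking $U=X_r$, we see that the second part of \eqref{eq:gen} holds for the conditional mean of $x_{r+1}$. In each case we are summing $O(d|U|)$ independent indicators. By Hoeffding's inequality, a deviation above $(d|U|)^{2/3}$ has probability $\exp(-\Omega(d^{1/3}))$. This proves \eqref{eq:gen}, which we assume from now on.

\medskip\noindent\emph{Step 3: expensive nodes are outnumbered from time $j$ on.}
For $j\le r<t$, call $v\in X_r$ \emph{bad} if $r=j$ and its cost exceeds $b'$, or if $r>j$ and its cost exceeds $\xi$. Every bad node is atypical. Given a bad $v$, choose a path $v_0,\dots,v_r=v$ with $v_i\in X_i$.

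Suppose that $v_0,\dots,v_{r-1}$ are all thin. If $r=j$, the path costs more than $j(\delta-\xi)+b'=a$. If $r>j$, it costs at least $(j+1)(\delta-\xi)>a$. Both contradict (i). Thus there are no bad nodes when $r=0$, and otherwise each bad node lies within distance $t$ of a thick node of $S^{(r-1)}$. By (ii) and \eqref{eq:gen}, the number of bad nodes in $X_r$ is at most
\[
2Q|Z_{r-1}|=O(|X_r|/d).
\]
Their degrees sum to $O(|X_r|)$, so they can be omitted from the sum in \eqref{eq:gen}.

\medskip\noindent\emph{Step 4: the final composition.}
A node $v\in X_j$ that is not bad costs at most $b'<\delta-\xi$. It is therefore thick, and $D(v)\in\cK(b')$. By \eqref{eq:gen} and Step~3,
\[
|x_{j+1}|\ge(\beta\gamma-o(1))d|X_j|,\qquad \dist(x_{j+1},\cK(b'))=o(|x_{j+1}|).
\]
Let $\omega(\xi)=\max\{|z-B_{\cdot\ell}|:I_\ell(z)\le\xi,\ 1\le\ell\le K\}$, which tends to zero with $\xi$. For $j<r<t$, the nodes of $X_r$ that are not bad are typical, so
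\[
|x_{r+1}-\beta dBx_r|\le(\omega(\xi)+o(1))\,\beta d|x_r| .
\]
We have $|Bx|\ge\delta|x|$ for $x\ge0$, and $|Bx|\le(\max_\ell\delta_\ell)|x|$ for all $x$. Once $\omega(\xi)<\delta/2$, iterating at most $t$ times gives
\[
\dist\big(x_t,B^{t-j-1}\cK(b')\big)\le(C_1\omega(\xi)+o(1))|x_t|,
\]
where $C_1$ depends only on $B$ and $t$. As $\xi\to0$ we have $b'\to b$. By Proposition~\ref{prop:cones}, we can therefore fix $\xi$, depending only on $B,t,\sigma,\varepsilon$, so that $\dist(x_t,\cC_{t-\sigma})\le\varepsilon|x_t|/2$ for large $n$.

Finally, $S^{(t-1)}$ has at most $2|Z_{t-1}|=O(|x_t|/d)$ thick nodes. Applying (ii) to the seeds shows that it has at most $QM$ thin nodes. Since $y_t=x_t+y_{t-1}$, inequality \eqref{eq:dist} follows.
\end{proof}

In this range of $\sigma$, it does not help to ask for fairness only in expectation, as \citet{becker2023} do. The distance to a convex cone is a convex function, and Step~1 gives $|y_t|=O(Md^t)$ even when \eqref{eq:gen} fails. Hence \eqref{eq:dist} also holds, with a larger $C$, for $\E[y_t\mid A]$ under any lottery over seed sets of size $M$.

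\subsection{The seeding algorithm}

Assume \eqref{eq:regime} with $\sigma>0$, so that $d=O(L)=O(\log n)$. Fix an integer $0\le j<t$. Let $g=g(n)\ge1$ be an integer with $gd=O(L)$, and require $g=1$ if $j=0$.

For a community $\ell$ and a fixed nonzero $z\in\R_+^K$, a \emph{broom of kind $(\ell,z)$} is the following rooted tree. Its \emph{handle} is a path of $j$ nodes, starting at the root, from a fixed community $k_*$ with $\delta_{k_*}=\delta$. The last handle node is joined to $g$ \emph{hubs} from community $\ell$. Each hub has $\lfloor dz_k\rfloor$ leaves from each community $k$. When $j=0$, the single hub is the root. The handle nodes and hubs are the \emph{inner} nodes.

Fix disjoint layers $V_0,\dots,V_j$, each containing $\lfloor n_k/d\rfloor$ nodes of each community $k$, and let $V_{j+1}$ contain all other nodes. We say that a broom \emph{occurs} if it is a subgraph of $A$, its nodes of depth $i$ lie in $V_i$, and its inner nodes have no other edges in $A$.

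Distinct occurring brooms, of any kinds, have disjoint sets of inner nodes. Indeed, an inner node in $V_i$ with $i\ge1$ has exactly one neighbor in $V_{i-1}$. It therefore determines the root, and the root determines the broom.

\begin{lem}\label{lem:brooms}
W.h.p. at least $M$ brooms of kind $(\ell,z)$ occur, provided that
\begin{equation}\label{eq:afford}
\limsup_{n\to\infty}\frac{j\delta d+gdI_\ell(z)+g\log g}{L}<1 .
\end{equation}
\end{lem}

\begin{proof}
Let $X$ be their number and let $\mu=\E X$. A broom has $O(\log n)$ nodes, which is negligible compared with the size of each layer. There are order $n/d$ choices of root. Every other inner node has order $n/d$ choices and needs an edge of probability of order $d/n$. We divide by $g!$ because the hubs are unordered.

The absence of other edges contributes a factor $e^{-\delta d+o(d)}$ for each handle node. For each hub, Stirling's formula shows that its leaves and its absent edges contribute
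\[
e^{-\delta_\ell d+o(d)}\prod_k\frac{\big((1+o(1))dB_{k\ell}\big)^{\lfloor dz_k\rfloor}}{\lfloor dz_k\rfloor!}
=e^{-dI_\ell(z)+o(d)} .
\]
Therefore
\[
\log\mu\ge\log n-j\delta d-gdI_\ell(z)-g\log g-o(gd).
\]
Since $gd=O(L)$ and $n=Me^L$, condition \eqref{eq:afford} gives $\mu/M\to\infty$.

Two distinct potential brooms that share an inner node cannot both occur. If they share none, the only node pairs on which both events depend are those between their two sets of inner nodes, and both events require these pairs to be nonedges. Their joint probability is then the product of their probabilities times $1+O(L^2d/n)=1+o(1)$. Thus $\E[X(X-1)]\le(1+o(1))\mu^2$, and Chebyshev's inequality completes the proof.
\end{proof}

The algorithm takes a fixed finite list of kinds $(\ell_i,z^i)$ that satisfy \eqref{eq:afford}, together with weights $\alpha_i\ge0$ summing to one. It selects $M$ distinct occurring brooms, $\alpha_iM+O(1)$ of them of kind $i$, and seeds their roots. The brooms can be found by a search of depth $j+1$ from each node of $V_0$. If there are too few, the algorithm seeds arbitrarily.

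\begin{prop}\label{prop:construct}
Let $\bar z=\sum_i\alpha_iz^i$. If $j=t-1$ or $gd^2\gg L$, then w.h.p. the algorithm gives
\[
y_t=\beta^tMg\,d^{\,t-j}\big(B^{t-j-1}\bar z+o(1)\big).
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:brooms}, w.h.p. there are enough brooms. Let $\Sigma\asymp Mgd$ be the sum of the sizes of those selected. They are edge-disjoint, so their union has $\Sigma-M$ edges. By Lemma~\ref{lem:sparse}, it has $(1-o(1))\Sigma$ nodes. Counting a shared leaf once for each broom that contains it thus causes an error of $o(Mgd)$.

Up to time $j+1$, information moves only down the brooms. Each leaf is reached along its broom with probability $\beta^{j+1}$. Given $A$, the $M$ brooms behave independently, and each contributes $O(gd)$ nodes. Since $M\to\infty$, Chebyshev's inequality gives
\[
y_{j+1}=\beta^{j+1}Mgd\,(\bar z+o(1))\qquad\text{w.h.p.}
\]
This is the claim if $j=t-1$. Otherwise $d|y_{j+1}|\asymp Mgd^2\gg\Lambda(M)$, while $Mgd^{t-j}\le ML^{O(1)}\ll n$. Equation \eqref{eq:lin} then applies at every remaining step, because it holds for all seed sets.
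\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $\varepsilon>0$ there is $C$ such that \eqref{eq:dist} holds w.h.p. under every rule. This follows from Theorem~\ref{thm:dense}(a) if $\sigma=0$ and from Proposition~\ref{prop:lower} if $0<\sigma<t$. It is trivial if $\sigma\ge t$. Hence every attainable composition lies in the closed cone $\cC_{t-\sigma}$.

If $t>\tau^*+\sigma$, then $\varepsilon_0=\dist(\pi,\cC_{t-\sigma})/3$ is positive. Apply \eqref{eq:dist} with $\varepsilon_0$. When $|y_t|>CM/\varepsilon_0$, the composition is at distance at least $\varepsilon_0$ from $\pi$, so the entropy is bounded away from one. This proves the last claim of the theorem.

It remains to attain each $w\in\cC_{t-\sigma}\cap\Delta$. If $\sigma=0$, write $w$ as a multiple of $B^tx$ with $x\in\Delta$, allocate the seeds in proportions $x+o(1)$, and use \eqref{eq:blind}.

If $\sigma>0$, take $0<\sigma'<\min\{\sigma,t\}$, with $\sigma'>t-1$ when $\sigma=\infty$. Put $j=\lfloor\sigma'\rfloor$, $b=(\sigma'-j)\delta$ and $g=1$. Each point of $\cC_{t-\sigma'}\cap\Delta$ is a multiple of $B^{t-j-1}\bar z$, where $\bar z$ is a finite convex combination of nonzero vectors $z^i$ with $I_{\ell_i}(z^i)\le b$. The left side of \eqref{eq:afford} is at most $\sigma'/\sigma<1$. Moreover, $d^2\gg L$ if $\sigma<\infty$, and $j=t-1$ otherwise. Proposition~\ref{prop:construct} shows that this point is attainable.

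As $\sigma'$ increases to $\min\{\sigma,t\}$, these points become dense in $\cC_{t-\sigma}\cap\Delta$, by Proposition~\ref{prop:cones}. The attainable set is closed: given attainable $w_i\to w$, use the rule for $w_{i(n)}$, where $i(n)\to\infty$ slowly enough. This completes the proof.
\end{proof}

\subsection{Meeting the ceiling}

\begin{thm}\label{thm:tight}
Assume \eqref{eq:regime}, let the model be unbalanced, and let $\tau^*<t<\tau^*+\sigma$. If $\sigma=\infty$, assume also that $t\ge T+2$ and $\log L=O(d)$. Then some seeding rule gives, w.h.p.,
\[
H^{(t)}=1-o(1)\qquad\text{and}\qquad|S^{(t)}|\asymp Md^T\log(n/M).
\]
\end{thm}

\begin{proof}
Put $j=t-T-1\ge0$ and $b=(T+1-\tau^*)\delta$. Then $\pi\in\cC_{\tau^*}=B^T\cK(b)$. So $\pi$ is a multiple of $B^T\bar z$, where $\bar z$ is a finite convex combination of nonzero vectors $z^i$ with $I_{\ell_i}(z^i)\le b$.

If $\sigma<\infty$, take $g=1$. Condition \eqref{eq:afford} holds because $j\delta+b=(t-\tau^*)\delta<\sigma\delta$. If $\sigma=\infty$, then $j\ge1$, and we take $g=\lfloor\theta L/d\rfloor$ for a small constant $\theta>0$. The numerator in \eqref{eq:afford} is then at most $o(L)+\theta L(\delta+d^{-1}\log L)$, which is below $L/2$ if $\theta$ is small enough.

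In both cases $gd\asymp L$, so $gd^2\gg L$. Proposition~\ref{prop:construct} gives a cascade with composition $\pi+o(1)$ and size of order $Mgd^{T+1}\asymp Md^TL$.
\end{proof}

\section{Results for a Synthetic Model}

We evaluate the horizon for the proportions and affinities of the model SBM-1 in \citet{mesner2023}. Here $\pi=(0.7,0.2,0.1)$ and
\[
W=\begin{bmatrix}10&1&1\\1&5&1\\1&1&2.5\end{bmatrix},\qquad
B=\begin{bmatrix}7&0.7&0.7\\0.2&1&0.2\\0.1&0.1&0.25\end{bmatrix},\qquad \delta=\delta_3=1.15 .
\]
The matrix $B$ is invertible, and $Bu$ is a multiple of $\pi$ for $u=(4,9,24)/37$. The third coordinate of $u$ exceeds that of every normalized column of $B$, so $u\notin\cC_1$. Hence $T=1$, and $\tau^*=2-b^*/\delta$ with $b^*=\min\{b:u\in\cK(b)\}$.

We have $b^*\le J_3(u)\approx0.5213$. For the reverse inequality, let $\rho=\prod_k(B_{k3}/u_k)^{u_k}$ and $\phi_k=\log(\rho u_k/B_{k3})$, so that $\phi\cdot u=0$. If $u\in\cK(b)$, then some $z$ and $\ell$ satisfy $I_\ell(z)\le b$ and $\phi\cdot z\ge0$. Fenchel's inequality gives
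\[
b\ge I_\ell(z)\ge\phi\cdot z+\sum_kB_{k\ell}(1-e^{\phi_k}).
\]
The last sum is about $6.30$ for $\ell=1$, about $0.80$ for $\ell=2$, and exactly $J_3(u)$ for $\ell=3$. Thus $b^*=J_3(u)$ and $\tau^*\approx1.547$. Table~\ref{tab} lists the resulting thresholds.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
Deadline $t$ & 2 & 3 & 4\\ \hline
Largest $a$ for which equal coverage is attainable & 1.10 & 0.34 & 0.20
\end{tabular}
\caption{Thresholds from Theorem~\ref{thm:main} when $M=\lfloor\sqrt n\rfloor$ and $d_{\min}\sim a\log n$. Each entry is $1/(2(t-\tau^*))$, rounded. Without the network, equal coverage is unattainable at these deadlines for every $a>0$.}
\label{tab}
\end{table}

The simulations of \citet{mesner2023} on this model use $t=1$. Asymptotically, this is the last deadline before saturation at which a model-based allocation can be fair. At $t=2$, suppose that $d\gg L$ and $Md^2=o(n)$. By Theorem~\ref{thm:dense}(a), the coverage vector $q$ is asymptotically a multiple of $WBy_0$. The columns of $WB$ are $(70.3,8.1,7.45)$, $(8.1,5.8,1.95)$ and $(7.45,1.95,1.525)$. Hence w.h.p. every set of $M$ seeds covers the first community at more than four times the rate of the third.

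\section{Discussion}

For fixed deadlines before saturation, the scale $d\asymp\log(n/M)$ separates two situations. Above it, the block model contains all the information that matters to first order, and a failure to equalize coverage cannot be repaired by a better algorithm. At or below it, the observed network extends the range of fair deadlines by $\log(n/M)/d_{\min}$.

The additional fairness can be expensive. Suppose that $\sigma<\infty$ and $T+2\le t<\tau^*+\sigma$, and fix $\lambda>0$. By \eqref{eq:upper}, w.h.p. $m^{(t)}=o(1)$ for all sets of $M$ seeds. A rule whose expected value of $m^{(t)}+\lambda H^{(t)}$ is within $o(1)$ of the optimum must therefore have $H^{(t)}\to1$ in probability. By Theorem~\ref{thm:ceiling}, it reaches $O(Md^{T+1})$ nodes. Uniformly random seeds reach order $Md^t$ nodes in every community, so the optimal rule leaves every community worse off by a diverging factor. Conflicts between parity and welfare are known \citep{rahmattalabi2021}; here one arises on typical networks from the model. When the deadline exceeds $\tau^*$, a practitioner may prefer to maximize the coverage of the least covered community.

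Our results are asymptotic, and they assume positive affinities, growing degrees and a common transmission probability. The construction also needs the true labels. Theorem~\ref{thm:main} treats only fixed deadlines, and we have not determined the largest fair coverage when $\sigma=\infty$ and the extra conditions of Theorem~\ref{thm:tight} fail. It would be of interest to find the threshold for degree-corrected models with general degree parameters, where nodes of small expected degree may allow much longer delays.

\begin{thebibliography}{99}

\bibitem[Abbe and Sandon(2015)]{abbe2015}
Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

\bibitem[Akbarpour et~al.(2025)]{akbarpour2025}
Akbarpour, M., Malladi, S., and Saberi, A. (2025). Just a few seeds more: the value of network data for diffusion. \emph{American Economic Review}.

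\bibitem[Ali et~al.(2019)]{ali2019}
Ali, J., Babaei, M., Chakraborty, A., Mirzasoleiman, B., Gummadi, K.~P., and Singla, A. (2019). On the fairness of time-critical influence maximization in social networks. arXiv:1905.06618.

\bibitem[Becker et~al.(2023)]{becker2023}
Becker, R., D'Angelo, G., and Ghobadi, S. (2023). On the cost of demographic parity in influence maximization. arXiv:2302.13110.

\bibitem[Burova et~al.(2026)]{burova2026}
Burova, S., Lugosi, G., and Perarnau, G. (2026). The temporal stochastic block model. arXiv:2606.09488.

\bibitem[Du et~al.(2026)]{du2026}
Du, X., Meng, C., Gao, W., Sun, K., and Yang, F. (2026). Decoupling procedural and outcome fairness in seed allocation for influence maximization. arXiv:2610.37112.

\bibitem[Fernholz and Ramachandran(2007)]{fernholz2007}
Fernholz, D. and Ramachandran, V. (2007). The diameter of sparse random graphs. \emph{Random Structures \& Algorithms}, 31:482--516.

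\bibitem[Kempe et~al.(2003)]{kempe2003}
Kempe, D., Kleinberg, J., and Tardos, \'E. (2003). Maximizing the spread of influence through a social network. In \emph{Proceedings of KDD}, 137--146.

\bibitem[Kesten and Stigum(1966)]{kesten1966}
Kesten, H. and Stigum, B.~P. (1966). A limit theorem for multidimensional Galton--Watson processes. \emph{Annals of Mathematical Statistics}, 37:1211--1223.

\bibitem[Mesner et~al.(2023)]{mesner2023}
Mesner, O., Levina, E., and Zhu, J. (2023). Fair information spread on social networks with community structure. arXiv:2305.08791.

\bibitem[Rahmattalabi et~al.(2021)]{rahmattalabi2021}
Rahmattalabi, A. et~al. (2021). Fair influence maximization: a welfare optimization approach. In \emph{Proceedings of AAAI}. arXiv:2006.07906.

\bibitem[Riordan and Wormald(2010)]{riordan2010}
Riordan, O. and Wormald, N. (2010). The diameter of sparse random graphs. \emph{Combinatorics, Probability and Computing}, 19:835--926.

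\bibitem[Sadler(2025)]{sadler2025}
Sadler, E. (2025). Seeding a simple contagion. \emph{Econometrica}, 93:71--93.

\bibitem[Sellke(1983)]{sellke1983}
Sellke, T. (1983). On the asymptotic distribution of the size of a stochastic epidemic. \emph{Journal of Applied Probability}, 20:390--394.

\bibitem[Tsang et~al.(2019)]{tsang2019}
Tsang, A., Wilder, B., Rice, E., Tambe, M., and Zick, Y. (2019). Group-fairness in influence maximization. arXiv:1903.00967.

\end{thebibliography}

\end{document}
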